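# Strategyproof Facility Location on Asymmetric and One-Way Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strategyproof (SP) facility location on a cycle on which moving counterclockwise costs $\gamma\ge1$ times as much as moving clockwise. The objective is the sum of the costs of $n\ge2$ agents. For $\gamma\ge3$ we determine the best approximation ratio of mechanisms that are SP in expectation: it is $1+\Theta(\min\{1,n/\gamma\})$. The upper bound holds for all $\gamma\ge1$ and comes from a new mechanism, the Tilted Dictator. For finite $\gamma$, every deterministic, onto, SP mechanism is dictatorial. On the one-way cycle, $\gamma=\infty$, we obtain a full characterization of the deterministic, onto, anonymous SP mechanisms: they are the minimizers of the social cost, for some way of measuring length, with a fixed tie-breaking order. Finally, among strongly connected networks with one-way and two-way edges, trees and one-way cycles admit an optimal deterministic SP mechanism, and on every other fixed network the deterministic ratio is $\Omega(n)$.

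**Keywords:** Facility Location · Strategyproof Mechanisms · Social Cost Minimization · Directed Networks

## 1 Introduction

A planner has to place a facility for a group of agents, and each agent wants it close to a privately known ideal point. No money changes hands. The planner would like to minimize the total distance while giving nobody a reason to lie. On a line or a tree, the median achieves both goals. On a cycle they conflict: deterministic strategyproof mechanisms that can select every point are dictatorial (Schummer and Vohra, 2002), and randomized ones cannot be optimal (Meir, 2019). Rogowski and Dziubiński (2025) therefore ask how much efficiency can be retained in the presence of cycles.

This theory assumes that both directions of travel cost the same. In many uses of the cycle they do not. If the cycle is the time of day, a meeting held an hour before a participant is ready may be far worse than one held an hour after. If the planner chooses the departure time of a daily ferry, a passenger who just misses it waits almost a full day. One-way ring roads and unidirectional communication rings behave like the ferry.

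The standard mechanisms perform badly in these settings. Their approximation ratios grow linearly with the asymmetry, and they are unbounded on a one-way cycle. In this paper we determine what strategyproofness costs when direction matters.

### 1.1 Related Work

Moulin (1980) characterized strategyproof rules on a line, and Schummer and Vohra (2002) did so on undirected networks. Procaccia and Tennenholtz (2013) introduced approximation ratios to this setting. Alon et al. (2009) showed that the Random Dictator has ratio $2-2/n$ on undirected networks.

On the symmetric cycle, Meir (2019) introduced the Proportional Circle Distance mechanism. Rogowski and Dziubiński (2025) mixed it with the Random Dictator and obtained $7/4$ for odd $n$. Chan, Lin and Wang (2026) obtained $3/2$ for all $n\ge3$. Rogowski and Dziubiński (2026) give computer-certified bounds for three agents. These papers use symmetric distances.

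The work closest to our results on the one-way cycle is that of Barbie, Puppe and Tasnádi (2006). They show that the Borda count is non-manipulable when all preferences are cyclic shifts of one order. This is the finite version of the fact that the optimum is strategyproof on a one-way cycle (Lemma 2), and we do not claim that fact as new. Our contribution there is the converse. It resembles the theorem of Roberts (1979), which concerns mechanisms with payments. Its proof measures the veto power of coalitions, in the spirit of Moulin (1981).

Our randomized mechanism uses exponential weights, as does the exponential mechanism of McSherry and Talwar (2007). Nissim, Smorodinsky and Tennenholtz (2012) obtain exact truthfulness by mixing that mechanism with a second one that imposes a penalty. Ours is exactly strategyproof without such a component. The dictatorship proof uses option sets (Barberà and Peleg, 1990).

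### 1.2 Our contribution

Let $\gamma$ be the ratio between the costs of the two directions. The table gives the best achievable approximation ratios for $n\ge2$ agents.

| | deterministic | strategyproof in expectation |
|---|---|---|
| $3\le\gamma<\infty$ | at least $(n-1)\gamma$ | $1+\Theta(\min\{1,n/\gamma\})$ |
| $\gamma=\infty$ | $1$ | $1$ |

The deterministic lower bound and the randomized upper bound also hold for $1\le\gamma<3$. In particular, one absolute constant bounds the randomized ratio for every asymmetry and every number of agents. We do not optimize constants, and we do not improve the bound $3/2$ for the symmetric cycle.

For the one-way cycle we prove a counterpart of Moulin's characterization. A deterministic, onto, anonymous mechanism is strategyproof exactly when it minimizes the total distance under some length function and breaks ties by a fixed order. If anonymity is replaced by invariance under rotations, the mechanism must minimize a weighted sum of the true distances. Under either symmetry, strategyproofness forces the planner to be a utilitarian.

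We also show that the one-way cycle is the only new network with a bounded deterministic ratio. If a strongly connected network with one-way and two-way edges is neither a tree nor a one-way cycle, that ratio grows at least linearly in $n$.

## 2 Preliminaries

Let $N$ be a set of $n\ge2$ agents. The cycle is $C=\mathbb R/\mathbb Z$, and *clockwise* or *forward* is the direction of increasing values. Arcs such as $(y,z]$ run clockwise from $y$ to $z$. Let $r(x,z)=(z-x)\bmod 1\in[0,1)$.

For $1\le\gamma<\infty$, the cycle $C_\gamma$ has the distance
$$d(x,z)=\min\{r(x,z),\ \gamma\, r(z,x)\}.$$
The *one-way cycle* $C_\infty$ has $d=r$. For finite $\gamma$ we write
$$\beta=1+\gamma,\qquad \varepsilon=1/\beta\le 1/2 .$$
As $z$ goes once around the cycle from $x$, the distance $d(x,z)$ rises with slope $1$ until $z=x+1-\varepsilon$, and then falls with slope $-\gamma$.

A *profile* $b\in C^N$ lists the ideal points. A *mechanism* maps each profile to a lottery over $C$. It is *deterministic* if it always returns a single point. The cost of a lottery $l$ to an agent at $x$ is $c_x(l)=\mathbb E_{Z\sim l}\,d(x,Z)$. The *social cost* and the *optimal cost* are
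$$\mathrm{sc}_b(l)=\sum_{i\in N}c_{b_i}(l),\qquad \mathrm{opt}_b=\inf_z \mathrm{sc}_b(z).$$
We write $N_b(y,z]=\{i:b_i\in(y,z]\}$.

**Definition 1.** A *length function* is a strictly increasing map $\Lambda:\mathbb R\to\mathbb R$ with $\Lambda(t+1)=\Lambda(t)+1$. It defines the one-way distance $d_\Lambda(x,z)=\Lambda(x+r(x,z))-\Lambda(x)$.

A length function may have jumps, which act as tolls. The identity gives $d_\Lambda=r$. For $y\ne z$, the difference $d_\Lambda(x,z)-d_\Lambda(x,y)$ equals $d_\Lambda(y,z)-1$ if $x\in(y,z]$, and $d_\Lambda(y,z)$ otherwise. Hence, for weights $w_i\ge0$ summing to $1$,
$$\sum_i w_i\,d_\Lambda(b_i,z)-\sum_i w_i\,d_\Lambda(b_i,y)=d_\Lambda(y,z)-\sum_{i\in N_b(y,z]}w_i. \tag{1}$$
A point that nobody reports is therefore strictly worse than the last report before it. So the weighted sum has a minimizer, and every minimizer is a report.

### 2.1 Common Mechanism Properties

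**Definition 2.** A mechanism $M$ is *strategyproof* (SP) if $c_{b_i}(M(b))\le c_{b_i}(M(b[i\to v]))$ for all $b$, $i$ and $v$. Here $b[i\to v]$ is $b$ with the report of agent $i$ replaced by $v$.

A mechanism is:

- *anonymous* if permuting the agents does not change the outcome;
- *neutral* if it commutes with rotations of the cycle;
- *peaks-only* if it selects only reported points;
- an *$\alpha$-approximation* if $\mathrm{sc}_b(M(b))\le\alpha\,\mathrm{opt}_b$ for all $b$. The least such $\alpha$ is its *approximation ratio*.

A deterministic mechanism is *onto* if every point is the outcome of some profile, and *dictatorial* if it always selects the report of one fixed agent. It is *unanimous* if it selects $z$ whenever everyone reports $z$. A finite approximation ratio implies unanimity.

We use two standard facts, which hold on all the domains in this paper.

**Observation 1** (cf. Lu et al., 2010). Under an SP mechanism, agents with a common ideal point cannot lower their cost by deviating together.

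Indeed, change their reports one at a time and apply Definition 2 at each step.

**Observation 2.** If a deterministic SP mechanism selects $z$, it still selects $z$ after any agent changes its report to $z$. In particular, if it is onto then it is unanimous.

Otherwise an agent with ideal point $z$ would gain by making the old report.

### 2.2 Known SP mechanisms

The *Random Dictator* (RD) selects the report of a uniformly random agent. Put one agent at $-t$ and the others at $0$, with $t>0$ small. The optimal cost is $t$, and the cost of RD is $(1+\gamma)(1-1/n)t$. On $C_\infty$ the same profiles show that its ratio is infinite.

For $n=2k+1$, the *Proportional Circle Distance* mechanism (PCD) cuts the cycle at a uniformly random point and selects the median of the resulting line. With $k+1$ agents at $-t$ and $k$ agents at $0$, it selects $-t$. Its ratio is therefore at least $\gamma k/(k+1)$, and it is infinite on $C_\infty$.

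## 3 Analysis

This section proves our three results on cycles.

**Theorem 1.** *Let $n\ge2$, $1\le\gamma<\infty$, and $\lambda=\min\{1,n/(1+\gamma)\}$.*

1. *There is an SP mechanism on $C_\gamma$ with approximation ratio at most $1+39\lambda$.*
2. *If $\gamma\ge3$, every SP mechanism on $C_\gamma$ has approximation ratio at least $1+\lambda/144$.*

**Theorem 2.** *For $1\le\gamma<\infty$, every deterministic, onto, SP mechanism on $C_\gamma$ is dictatorial. Hence every deterministic SP mechanism on $C_\gamma$ has approximation ratio at least $(n-1)\gamma$.*

The case $\gamma=1$ of Theorem 2 is due to Schummer and Vohra (2002).

For a length function $\Lambda$ and a strict linear order $\succ$ on $C$, let $M_{\Lambda,\succ}$ select the $\succ$-highest minimizer of $\sum_i d_\Lambda(b_i,\cdot)$.

**Theorem 3.** *Let $M$ be a deterministic mechanism on $C_\infty$.*

1. *$M$ is onto, anonymous and SP if and only if $M=M_{\Lambda,\succ}$ for some $\Lambda$ and $\succ$.*
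2. *If $M$ is neutral and SP, there are weights $w_i\ge0$ summing to $1$ such that $M(b)$ minimizes $\sum_i w_i\,d(b_i,\cdot)$ for every $b$. Every such weight vector arises from a neutral SP mechanism.*

We begin with the one-way cycle. Section 3.1 reduces strategyproofness to contests between two points, and Section 3.2 recovers the length function and the weights from these contests. Section 3.3 replaces the one-way optimum by a lottery that remains SP for finite $\gamma$. Section 3.4 contains the impossibility results, and Section 3.5 assembles the proofs. Two technical lemmas are proved in the appendix.

### 3.1 Forward moves on the one-way cycle

In Sections 3.1 and 3.2, mechanisms are deterministic and the domain is $C_\infty$. If $M(b)=z$, a *forward move* changes one report $b_i$ to a point of the arc $[b_i,z]$.

**Lemma 1.** *A mechanism is SP if and only if forward moves never change its outcome. An onto SP mechanism is peaks-only.*

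*Proof.* Let $M$ be SP, and let a forward move from $b_i$ to $v$ change the outcome from $z$ to $z'$. An agent at $v$ could obtain $z$, so $z'\in[v,z]$. An agent at $b_i$ strictly prefers every point of $[v,z)$ to $z$, so $z'=z$.

Conversely, assume that forward moves preserve outcomes. Suppose that agent $i$ obtains some $z'\in[b_i,z)$ by reporting $v$. The profile $b[i\to z']$ results from a forward move both from $b$ and from $b[i\to v]$. Its outcome is then both $z$ and $z'$, which is impossible.

Finally, let $M$ be onto and SP. Move all agents forward to the last report at or before the outcome. The outcome does not change, and by unanimity it equals that report. ∎

**Lemma 2.** *Fix a length function and weights. Selecting a minimizer of $\sum_i w_i\,d_\Lambda(b_i,\cdot)$ is SP if ties are broken by a fixed linear order. It is also SP if ties go to the first minimizer at or after the report of a fixed agent.*

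*Proof.* Let $z$ be the outcome. A forward move from $b_i$ to $v$ lowers the weighted sum at $z$ by $w_i\,d_\Lambda(b_i,v)$, and at any other point by at most that amount. So $z$ remains a minimizer and no new minimizer appears. Both tie-breaking rules still select $z$, and Lemma 1 applies. ∎

Now fix an onto SP mechanism $M$. For $y\ne z$, say that $S\subseteq N$ *carries* $(y,z)$ if $M$ selects $z$ when $S$ reports $z$ and everyone else reports $y$. Lemma 1 and unanimity give the following properties.

- (P1) $S$ carries $(y,z)$ if and only if $N\setminus S$ does not carry $(z,y)$. The set $N$ carries every pair.
- (P2) If $S$ carries $(y,z)$, so does every superset of $S$. Moreover, $S$ carries $(y',z)$ for all $y'\in(y,z)$.
- (P3) If $M(b)=z$, then $N_b(y,z]$ carries $(y,z)$ for every $y\ne z$.

For (P3), move the agents in $(y,z]$ forward to $z$ and all other agents forward to $y$.

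**Lemma 3.** *Let $x_1,x_2,x_3$ be distinct points in clockwise order, with indices taken modulo $3$. Partition $N$ into three possibly empty sets $S_1,S_2,S_3$. Of the three statements "$S_j$ carries $(x_{j-1},x_j)$", at least one is true and at least one is false.*

*Proof.* Let each $S_j$ report $x_j$. The outcome is some $x_j$. By (P3), $S_j$ carries $(x_{j-1},x_j)$ and $N\setminus S_{j+1}$ carries $(x_{j+1},x_j)$. By (P1), $S_{j+1}$ does not carry $(x_j,x_{j+1})$. ∎

### 3.2 Recovering lengths and weights

**Lemma 4.** *Every onto, anonymous, SP mechanism equals some $M_{\Lambda,\succ}$.*

*Proof.* By anonymity and (P2), there are thresholds $k(y,z)\in\{1,\dots,n\}$ such that $S$ carries $(y,z)$ exactly when $|S|\ge k(y,z)$. By (P1), $k(y,z)+k(z,y)=n+1$. For distinct $x,y,z$ in clockwise order,
$$k(x,y)+k(y,z)+k(z,x)\in\{n+1,\,n+2\}. \tag{2}$$
Indeed, a sum of at most $n$ would allow a partition making all three statements of Lemma 3 true. A sum of at least $n+3$ would allow one making all three false.

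*The order.* Set $K(0)=0$ and $K(z)=k(0,z)$ for $0<z<1$, and extend by $K(t+1)=K(t)+n$. For $y\neq z$ define
$$\kappa(y,z)=K(y+r(y,z))-K(y),\qquad \chi(y,z)=k(y,z)-\kappa(y,z).$$
Then $\chi(y,z)+\chi(z,y)=1$ and $\chi(0,z)=0$. For $0<y<z<1$, applying (2) to $0,y,z$ gives $\chi(y,z)\in\{0,1\}$. So $\chi$ takes only the values $0$ and $1$.

Write $y\succ z$ when $\chi(y,z)=1$. Any two distinct points are related in exactly one direction. By (2), the values of $\chi$ around a clockwise triple sum to $1$ or $2$. Thus $\succ$ has no cycle of length three, and it is a linear order.

*The length function.* Since $k\ge1$, we have $\kappa\ge0$, and $\kappa(y,z)=0$ implies $y\succ z$. Enumerate the rational points of $C$ as $q_1,q_2,\dots$, and put
$$\rho(z)=\sum_{j:\ q_j\succ z}2^{-j-1}\in[0,\tfrac12],\qquad \Lambda=\frac{K+\rho}{n},$$
with $\rho$ extended periodically. The increment of $n\Lambda$ from $y$ to $z$ is $\kappa(y,z)+\rho(z)-\rho(y)$. It is positive if $\kappa(y,z)\ge1$. If $\kappa(y,z)=0$, take a rational $q\in(y,z)$. Then $\kappa(y,q)=\kappa(q,z)=0$, so $y\succ q\succ z$ and $\rho(z)>\rho(y)$. Hence $\Lambda$ is a length function.

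*The mechanism.* Let $M(b)=z$ and $y\ne z$. By (P3), $|N_b(y,z]|\ge\kappa(y,z)+\chi(y,z)$. Apply (1) with $w_i=1/n$.

- If $y\succ z$, then $|N_b(y,z]|\ge\kappa(y,z)+1>n\,d_\Lambda(y,z)$. So $z$ is strictly better than $y$.
- If $z\succ y$, then $\rho(z)\le\rho(y)$ and $|N_b(y,z]|\ge\kappa(y,z)\ge n\,d_\Lambda(y,z)$. So $z$ is at least as good as $y$.

Thus $z$ is the $\succ$-highest minimizer. ∎

**Lemma 5.** *For every neutral SP mechanism there are weights $w_i\ge0$, summing to $1$, such that the mechanism always minimizes $\sum_i w_i\,r(b_i,\cdot)$.*

*Proof.* A neutral mechanism is onto, and whether $S$ carries $(y,y+t)$ does not depend on $y$. Let $w(S)$ be the supremum of the $t\in(0,1)$ for which it does, or $0$ if there are none. By (P2), $S$ carries this pair for $t<w(S)$ and does not for $t>w(S)$, and $w$ is monotone. By (P1), $w(S)+w(N\setminus S)=1$.

We claim that $w(S_1)+w(S_2)+w(S_3)=1$ for every partition of $N$. If the sum is smaller, divide the cycle into arcs of lengths $t_j>w(S_j)$. All three statements of Lemma 3 are then false. If the sum is larger, all three terms are positive, because any two of them sum to at most $1$. Arcs of lengths $0<t_j<w(S_j)$ then make all three statements true. This proves the claim.

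It follows that $w(S_1\cup S_2)=1-w(S_3)=w(S_1)+w(S_2)$. So $w(S)=\sum_{i\in S}w_i$, where $w_i=w(\{i\})$. If $M(b)=z$, then (P3) gives $r(y,z)\le w(N_b(y,z])$ for all $y\ne z$. By (1), $z$ is a minimizer. ∎

### 3.3 Tilting the Random Dictator

Let $\gamma$ be finite. An agent may now prefer a point slightly behind it to a point far ahead, and the optimum is no longer SP. We replace exact minimization by exponential weights.

**Definition 3.** The *Tilted Dictator* (TD) proceeds as follows.

1. Cut the cycle at an arbitrary point $v$.
2. Number the agents $0,\dots,n-1$ so that the distances $t_j=r(b_j,v)$ are non-decreasing.
3. Select $b_j$ with probability proportional to $u_j=\exp\big(\beta(t_j-j/n)\big)$.

With $\beta=0$ this formula would give RD. By (1), the agent maximizing $t_j-j/n$ sits at an optimum of the one-way cycle.

A second description of TD uses the function
$$u(z)=\exp\Big(-\frac{\beta}{n}\sum_i r(b_i,z)\Big).$$
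Between reports, $u'=-\beta u$. At a point reported by $k$ agents, $u$ jumps up by the factor $e^{\beta k/n}$. If $j$ is the first of these agents, then $u_j=u(b_j)/u(v)$ by (1). Summing a geometric series gives
$$u(z)-u(z^-)=u(v)\,(1-e^{-\beta/n})\sum_{j:\ b_j=z}u_j .$$
So TD selects each point with probability proportional to the jump of $u$ there. In particular, it does not depend on the cut, and it is anonymous, neutral and peaks-only.

**Lemma 6.** *TD is SP on $C_\gamma$.*

*Proof.* Consider an agent with ideal point $0$, and let $\varphi(z)=d(0,z)$. The functions $u$ and $\varphi u$ have total change zero around the cycle. Therefore
$$\sum_z\big(u(z)-u(z^-)\big)=\beta\int_0^1u,\qquad \sum_z\varphi(z)\big(u(z)-u(z^-)\big)=\int_0^1(\beta\varphi-\varphi')\,u .$$
Whatever the reports are, the agent's cost is thus $\int\psi u\big/\int u$, where
$$\psi(z)=\varphi(z)-\varepsilon\varphi'(z)=\begin{cases}z-\varepsilon,&0<z<1-\varepsilon,\\ \gamma(1-z)+1-\varepsilon,&1-\varepsilon<z<1.\end{cases}$$

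Let $u$ correspond to the truthful report, and let $c\le\max\varphi=1-\varepsilon$ be the truthful cost. The first piece of $\psi$ is increasing and the second is at least $c$. So $\psi-c$ changes sign once, from negative to positive. Since $\int_0^1(\psi-c)u=0$, we get
$$\int_0^y(\psi-c)\,u\le0\qquad\text{for all }y\in[0,1].$$

Suppose the agent reports $y$. For $z\in[0,1)$ we have $r(y,z)=r(0,z)-y+\mathbf 1[z<y]$. Up to a positive constant factor, $u$ is therefore replaced by
$$\tilde u=u\cdot\big(1-(1-e^{-\beta/n})\mathbf 1_{[0,y)}\big).$$
Hence $\int_0^1(\psi-c)\tilde u\ge0$, which says that the new cost is at least $c$. ∎

The social cost is concave between consecutive reports, so some report is optimal. Call a profile *normalized* if $0$ is an optimal report. Every profile can be rotated to this form.

**Lemma 7.** *Let $b$ be normalized, cut the cycle at $0$, and put $g_j=(\mathrm{sc}_b(b_j)-\mathrm{opt}_b)/n$. Then*
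$$\sum_j\beta g_ju_j\le 33\,\mathrm{opt}_b .$$

The proof is in Appendix A.1. The exponential weights make each term at most $1$. A term can be large only if its agent is far from the optimum compared with its rank, and the number of such agents is controlled by $\mathrm{opt}_b$.

### 3.4 Impossibility for finite asymmetry

The randomized lower bound uses a group that loses narrowly at its true location and wins by reporting a point slightly behind it.

**Lemma 8.** *For $3\le\gamma<\infty$, every SP $\alpha$-approximation on $C_\gamma$ satisfies $\alpha\ge1+\min\{1,n\varepsilon\}/144$.*

*Proof.* Let $k=\lceil 9n\varepsilon/8\rceil$, $m=k/n$ and $\delta=\varepsilon/8$. Since $\varepsilon\le1/4$, we have $k\le\lceil n/3\rceil\le n/2$. Hence $s_1=m-\delta$ and $s_2=m+\delta$ both lie in $[\varepsilon,1-\varepsilon]$.

For $s$ in this interval, $d(0,s)=s$ and $d(s,0)=1-s$. The function $d(0,z)/s+d(s,z)/(1-s)$ equals $1$ at $z=0$ and at $z=s$, and it is concave on both arcs between these points. So it is at least $1$ everywhere. For the profile with $k$ agents at $s$ and the others at $0$, this gives
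$$\frac{\mathrm{sc}(z)}{n}\ge(1-m)s+\frac{m-s}{1-s}\,d(s,z). \tag{3}$$
The optimal cost divided by $n$ is $(1-m)s_1$ for $s=s_1$, and $m(1-s_2)=(1-m)s_2-\delta$ for $s=s_2$. Both values are at most $m$.

Let $c_1$ and $c_2$ be the costs of a member of the group in the two profiles. Taking expectations in (3) and using the approximation guarantee gives
$$c_1\le\frac{(\alpha-1)m}{\delta},\qquad 1-s_2-c_2\le\frac{(\alpha-1)m}{\delta}.$$
The group at $s_2$ could report $s_1$. By Observation 1 and the triangle inequality, $c_2\le2\gamma\delta+c_1$. Therefore
$$\frac{2(\alpha-1)m}{\delta}\ge1-s_2-2\gamma\delta\ge\frac12-\frac\varepsilon8-\frac{1-\varepsilon}4\ge\frac14 ,$$
so $\alpha-1\ge\varepsilon/(64m)$. If $k=1$, this bound is $n\varepsilon/64$. If $k\ge2$, then $m<9\varepsilon/4$ and the bound exceeds $1/144$. ∎

For deterministic mechanisms, the main step is the case of two agents. It is proved in Appendix A.2.

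**Lemma 9.** *For finite $\gamma$, every deterministic, unanimous, SP mechanism for two agents on $C_\gamma$ is dictatorial.*

### 3.5 Proofs of the main theorems

*Proof of Theorem 1.* Part 2 is Lemma 8. For part 1, TD is SP by Lemma 6, and by neutrality it suffices to consider a normalized profile $b$. Put $h=\beta/n$. Since $u_j\ge e^{-hj}$, we have $\sum_ju_j\ge(1-e^{-\beta})/(1-e^{-h})$. By Lemma 7 and $\beta\ge2$,
$$\mathrm{sc}_b(\mathrm{TD}(b))-\mathrm{opt}_b=\frac{\sum_j\beta g_ju_j}{h\sum_ju_j}\le\frac{33}{1-e^{-2}}\cdot\frac{1-e^{-h}}{h}\,\mathrm{opt}_b\le39\min\{1,1/h\}\,\mathrm{opt}_b .$$
Since $\min\{1,1/h\}=\lambda$, this is the required bound. ∎

*Proof of Theorem 2.* The case $\gamma=1$ is known, so let $\gamma>1$. Let $M$ be deterministic, onto and SP. For a nonempty proper set $S\subset N$, restrict $M$ to profiles in which $S$ makes one common report and $N\setminus S$ makes another. By Observations 1 and 2 and Lemma 9, one of the two sets dictates the outcome. Call that set *winning*. By Observation 2, a winning set that reports $x$ obtains $x$ whatever the others report, since they can all be moved to the outcome.

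Let $S$ be a minimal winning set, and suppose that $|S|\ge2$. Split it into nonempty sets $S_1,S_2$, and let $S_3=N\setminus S$. None of these three sets is winning, so the union of any two is. Let $S_j$ report $x_j=j/3$, and let $z$ be the outcome. The group $S_j$ could force $x_{j+1}$ by reporting it, so $d(x_j,z)\le1/3$ for every $j$.

However, $z\in(x_{j+1},x_{j+2}]$ for some $j$. Then $r(x_j,z)>1/3$ and $\gamma\,r(z,x_j)\ge\gamma/3>1/3$, a contradiction. So $S$ is a single agent, who is a dictator.

For every finite $\gamma$, a deterministic mechanism with a finite ratio is onto. Placing the dictator at $-t$ and all other agents at $0$, with $t$ small, gives the ratio $(n-1)\gamma$. ∎

*Proof of Theorem 3.* Each $M_{\Lambda,\succ}$ is anonymous and unanimous, and it is SP by Lemma 2. Together with Lemma 4, this proves part 1. The first claim of part 2 is Lemma 5. The second follows from Lemma 2, using the identity as the length function and the second tie-breaking rule, which commutes with rotations. ∎

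## 4 Networks with one-way edges

A *network* is a finite graph without loops whose edges have positive lengths. Each edge is either *two-way*, with the same length in both directions, or *one-way*. Agents and the facility may be anywhere on the edges, and $d(x,z)$ is the length of a shortest permitted route from $x$ to $z$. We assume that the network is strongly connected. Let $\ell$ be the least edge length, and let $D=\sup d$, so that $D\ge\ell/2$.

**Theorem 4.** *If the network is a tree or a one-way cycle, some deterministic SP mechanism has approximation ratio $1$. On every other strongly connected network, every deterministic SP mechanism has approximation ratio at least $(n-1)\ell/(4D)$.*

*Proof.* All edges of a strongly connected tree are two-way, so a median mechanism is SP and optimal (Alon et al., 2009). On a one-way cycle, use Lemma 2. On any other network, let $M$ be deterministic and SP with a finite ratio $\alpha$. Then $M$ is unanimous.

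Suppose first that all edges are two-way, so that the network contains a two-way cycle. Schummer and Vohra (2002) show that an onto SP mechanism then has an agent whose report is selected whenever all reports lie on that cycle. Hence $\alpha\ge n-1$.

Now suppose that there is a one-way edge. We claim that some vertex $v$ has an outgoing one-way edge $e$ and a second edge $e'$ by which it can be left. If not, consider the tail of any one-way edge. Every other edge at this vertex is a one-way edge into it, so the same applies to the tails of those edges. By strong connectivity, every vertex then has exactly one exit, and the network is a one-way cycle. This proves the claim.

Write $m(x,y)$ for the outcome when $n-1$ agents report $x$ and the last agent reports $y$. Let $a$ be the point of $e$ at distance $s$ from $v$, where $0<s<\ell/(\alpha n)$. The optimal cost at $(v,a)$ is at most $(n-1)s$, so $d(a,m(v,a))<\ell-s$. Thus $m(v,a)$ lies inside $e$, at or after $a$. By Observation 1,
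$$d(v,m(x,a))\ge s\qquad\text{for all }x. \tag{4}$$

*Case 1: $e'$ is one-way.* Let $x$ be the point of $e'$ at distance $s/2$ from $v$, and let $z=m(x,a)$. If $d(x,z)<\ell/2$, then $z$ lies inside $e'$, and by (4) it lies strictly after $x$. Every route from $a$ to $z$ then passes through $x$, so the last agent gains by reporting $x$. Hence $d(x,z)\ge\ell/2$. The optimal cost is at most $d(a,x)\le D$, so $\alpha\ge(n-1)\ell/(2D)$.

*Case 2: $e'$ is two-way.* For $t\in[0,\ell/2]$, let $x_t$ be the point of $e'$ at distance $t$ from $v$. Let $T$ be the set of those $t$ for which $x_t$ is in the range of $m(\cdot,a)$. By Observation 1, the large group always receives a nearest point of this range. So $T$ is closed, and $0\notin T$ by (4).

If $T$ is empty, a group at $x_{\ell/4}$ pays at least $\ell/4$ per member, and $\alpha\ge(n-1)\ell/(4D)$.

Otherwise let $t=\min T>0$. A group at $x_{2t/3}$ receives a point of the range within distance $t/3$, and the only such point is $x_t$. The last agent can therefore obtain $x_t$ by reporting $a$, so $m(x_{2t/3},x_t)=x_t$. This profile has social cost $(n-1)t/3$ and optimal cost at most $t/3$. Hence $\alpha\ge n-1$. ∎

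## 5 Conclusions

The conflict between strategyproofness and efficiency on a cycle depends on the possibility of travelling both ways. Any finite cost of moving backward forces a deterministic onto SP mechanism to be a dictatorship. When moving backward is impossible, the anonymous and the neutral mechanisms of this kind are utilitarian. Randomization connects the two cases: for $\gamma\ge3$, the unavoidable relative loss is of order $\min\{1,n/\gamma\}$.

Several questions remain open. The constants in Theorem 1 are far apart, and the exact optimal ratio is still unknown for $\gamma=1$. Theorem 3 does not cover mechanisms that are neither anonymous nor neutral. We also do not know whether randomization gives a ratio independent of $n$ on every fixed network with one-way edges.

## References

- N. Alon, M. Feldman, A. D. Procaccia and M. Tennenholtz (2009). Strategyproof approximation mechanisms for location on networks. arXiv:0907.2049.
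- S. Barberà and B. Peleg (1990). Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare* 7.
- M. Barbie, C. Puppe and A. Tasnádi (2006). Non-manipulable domains for the Borda count. *Economic Theory* 27.
- Chan, Lin and Wang (2026). Cited as reported in Rogowski and Dziubiński (2026), where it is reference [CLW26].
- P. Lu, X. Sun, Y. Wang and Z. A. Zhu (2010). Asymptotically optimal strategy-proof mechanisms for two-facility games. *EC*.
- F. McSherry and K. Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- R. Meir (2019). Strategyproof facility location for three agents on a circle. *SAGT*; arXiv:1902.08070.
- H. Moulin (1980). On strategy-proofness and single peakedness. *Public Choice* 35.
- H. Moulin (1981). The proportional veto principle. *Review of Economic Studies* 48.
- K. Nissim, R. Smorodinsky and M. Tennenholtz (2012). Approximately optimal mechanism design via differential privacy. *ITCS*; arXiv:1004.2888.
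- A. D. Procaccia and M. Tennenholtz (2013). Approximate mechanism design without money. *ACM Transactions on Economics and Computation* 1.
- K. Roberts (1979). The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, North-Holland.
- K. Rogowski and M. Dziubiński (2025). Improved approximation ratio for strategyproof facility location on a cycle. arXiv:2505.12943.
- K. Rogowski and M. Dziubiński (2026). Search and verification for strategyproof facility location on metric graphs. arXiv:2611.05092.
- J. Schummer and R. V. Vohra (2002). Strategy-proof location on a network. *Journal of Economic Theory* 104.

## A Appendix

### A.1 Estimating the cost of the Tilted Dictator

*Proof of Lemma 7.* Put $f=\mathrm{sc}_b/n$, $h=\beta/n$ and $a_j=d(b_j,0)$, so that $\mathrm{opt}_b=\sum_ja_j$. The right derivative of $f$ at $z$ is
$$1-h\,|N_b(z,z+\varepsilon]| . \tag{5}$$
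Call the agents in $(0,\varepsilon]$ *late*. Since $0$ is optimal, (5) shows that there are at most $n\varepsilon\le n/2$ of them. They have the highest indices and satisfy $a_j=\gamma b_j$. Every other agent satisfies $a_j=t_j$.

We need two estimates. Let $F(z)=\frac1n\sum_ir(b_i,z)$. Then $F\ge f$ everywhere. Also $F(0)\le f(0)+\varepsilon$, because only late agents can have $r(b_j,0)\ne a_j$. Hence
$$u_j\le e^{-\beta(F(b_j)-F(0))}\le e^{1-\beta g_j},\qquad\text{so}\qquad \beta g_ju_j\le1 . \tag{6}$$

Next, for $z\in[-t_j,0)$, the arc $(z,z+\varepsilon]$ contains at most $j+n\varepsilon$ agents. So the derivative (5) is at least $-hj$ there, and $g_j\le t_j\,hj$. Since $u_j=e^{\beta t_j-hj}$,
$$t_j\le\frac j{2n}\quad\Longrightarrow\quad \beta g_ju_j\le\beta\,t_j\,hj\,e^{-hj/2}. \tag{7}$$

*Indices $j<n/4$.* At least $n/4$ agents that are not late have index at least $j$. Each of them contributes at least $t_j$ to the optimal cost, so $t_j\le4\,\mathrm{opt}_b/n$.

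The term $j=0$ vanishes because $b_0=0$. By (6), the terms with $1\le j<8\,\mathrm{opt}_b$ sum to at most $8\,\mathrm{opt}_b$. The remaining terms satisfy the hypothesis of (7), and their sum is at most
$$4\,\mathrm{opt}_b\,h^2\sum_{j\ge1}j\,e^{-hj/2}=4\,\mathrm{opt}_b\,\frac{h^2}{4\sinh^2(h/4)}\le16\,\mathrm{opt}_b .$$

*Indices $j\ge n/4$.* We show that $\beta g_ju_j\le9a_j$.

- If $j$ is late, then $g_j\le b_j$ by (5), and $u_j\le e$ by (6). So the term is at most $e\beta b_j\le2e\,a_j$.
- If $j$ is not late and $t_j\ge1/8$, then by (6) the term is at most $1\le8a_j$.
- If $j$ is not late and $t_j<1/8$, then (7) applies and $\beta\le4hj$. So the term is at most $4(hj)^2e^{-hj/2}a_j\le64e^{-2}a_j\le9a_j$.

In total, $\sum_j\beta g_ju_j\le(8+16+9)\,\mathrm{opt}_b$. ∎

### A.2 Dictatorship for two agents

*Proof of Lemma 9.* Let $m(x,y)$ be the outcome for the reports $x$ and $y$. Define the option sets
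$$O_1(y)=\{m(x,y):x\in C\},\qquad O_2(x)=\{m(x,y):y\in C\}.$$
Each agent receives a cheapest point of its option set. An agent located at a limit point of its option set must then have cost $0$, so option sets are closed. By unanimity, $y\in O_1(y)$ and $x\in O_2(x)$. Therefore
$$d(y,m(x,y))\le d(y,x),\qquad d(x,m(x,y))\le d(x,y). \tag{8}$$

A *gap* is a component $(p,q)$ of the complement of an option set, written with $p<q\le p+1$. Comparing the costs of reaching its two ends gives the following rule.

> (G) An agent inside a gap $(p,q)$ receives $p$ if it is located before $p+\varepsilon(q-p)$, and $q$ if it is located after that point.

Consider a gap of $O_1(y)$. By (G) and (8), the function $d(y,\cdot)$ increases just after $p$ and decreases just before $q$. The gap does not contain $y$, so it contains the maximizer $y-\varepsilon$. Thus $O_1(y)$ has at most one gap. In the same way, $O_2(x)$ has at most one gap, and that gap contains $x-\varepsilon$.

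We now show that $m$ is peaks-only. Suppose it is not. After rotating the cycle and possibly exchanging the agents, the set
$$U=\{(x,y):0<x<y<1,\ m(x,y)=0\}$$
is nonempty. For $(x,y)\in U$, the set $O_1(y)$ is an arc with endpoint $0$ that contains $y$ and not $x$. The analogous statement holds for $O_2(x)$. So we can write
$$O_1(y)=[B(y),1],\qquad O_2(x)=[0,A(x)],\qquad\text{where }A(x),B(y)\in(0,1).$$

*Claim: $A(x_1)=B(y_1)$ for every $(x_1,y_1)\in U$.*

Write $A$ and $B$ for these two values. Choose
$$x_2\in\big(\varepsilon B,\ \min\{B,\varepsilon\}\big),\qquad y_2\in\big(\max\{A,\varepsilon\},\ A+\varepsilon(1-A)\big).$$
Both intervals are nonempty. By (G),
$$x_1<x_2<y_2<y_1,\qquad m(x_2,y_1)=B,\qquad m(x_1,y_2)=A .$$

The set $O_2(x_2)$ contains $x_2$ and $B$. Its gap, if there is one, contains $x_2+1-\varepsilon$, which lies in $(B,1+x_2)$. Hence $[x_2,B]\subseteq O_2(x_2)$. If $y_2\le B$, it follows that $m(x_2,y_2)=y_2$. If $y_2>B$, then $y_1$ lies in a gap that starts at $B$ and receives $B$. By (G), so does $y_2$. In both cases,
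$$m(x_2,y_2)=\min\{y_2,B\}.$$

Similarly, $O_1(y_2)$ contains $A$ and $y_2$. Its gap, if there is one, contains $y_2-\varepsilon$, which lies in $(y_2-1,A)$. Hence $[A,y_2]\subseteq O_1(y_2)$. If $x_2\ge A$, the outcome is $x_2$. If $x_2<A$, then $x_1$ lies in a gap that ends at $A$ and receives $A$, and so does $x_2$. Thus
$$m(x_2,y_2)=\max\{x_2,A\}.$$
Since $x_2<y_2$, $x_2<B$ and $A<y_2$, the two expressions agree only if $A=B$. This proves the claim.

Keep $x_1,y_1,x_2,y_2$ as above, and let $c=A=B$, so that $x_2<c<y_2$. For $y$ just below $1$, rule (G) gives $(x_1,y)\in U$. By the claim $B(y)=c$, and so $m(x_2,y)=c$. Likewise, $m(x,y_2)=c$ for $x$ just above $0$. Passing to the limit in (8) gives
$$d(0,c)\le d(0,x_2)\qquad\text{and}\qquad d(0,c)\le d(0,y_2).$$
This is impossible, because on $(0,1)$ the function $d(0,\cdot)$ first strictly increases and then strictly decreases. So $m$ is peaks-only.

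It follows that each $O_1(y)$ is either $\{y\}$ or $C$. Otherwise it would have an endpoint other than $y$, which would be selected for some $x$ in the gap. Similarly, each $O_2(x)$ is $\{x\}$ or $C$.

If $O_1(y)=\{y\}$ for all $y$, the second agent is a dictator. Otherwise $O_1(y_0)=C$ for some $y_0$. For $x\ne y_0$ we then have $m(x,y_0)=x$, so $y_0\notin O_2(x)$ and $O_2(x)=\{x\}$. Hence every $O_1(y)$ contains $C\setminus\{y_0\}$, and since it is closed, it equals $C$. The first agent is then a dictator. ∎
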